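# The Critical Window of Feature Separation in Locally Elastic Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally elastic SDE (LE-SDE) of Zhang, Wang and Su describes how the features of different classes become linearly separable during training. Their separation theorem compares the elasticity strength with $1/t$ for positive semi-definite interactions, and leaves the critical case open. We compute the probability of separation throughout the transition. In any fixed dimension, it is asymptotically a product over pairs of classes of explicit distribution functions, built from Gamma variables and volume-weighted Gaussian simplices. This holds for general drifts depending on the class means, for imbalanced classes, and for anisotropic class-dependent noise. For linear drifts we also obtain a necessary and sufficient condition for separation, with no symmetry, definiteness or commutation assumption. At the scale $1/t$, the transition occurs when an observable eigenvalue of the drift has real part $1/2$. At that value, the finite system can separate although its mean-field version does not.

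## 1 Introduction

A well-trained classifier produces features in which the classes can be told apart by hyperplanes. What property of the updates brings this about, and how long does it take? One candidate is *local elasticity* [2]: a gradient step on one example moves similar examples more than dissimilar ones. Zhang, Wang and Su [1] turned this observation into a system of SDEs for $K$ classes. It has an intra-class strength $\alpha(t)$, an inter-class strength $\beta(t)$, and a block matrix $H$ acting on the features.

Their main result [1, Theorem 3.1] assumes that $H$ is positive semi-definite (PSD) with positive diagonal, and that
$$\gamma(t)=\min\{\alpha(t)-\beta(t),\ \alpha(t)+(K-1)\beta(t)\}>0.$$
It asserts that the probability of separation tends to one if $t\gamma(t)\to\infty$. It also asserts that this probability tends to zero if $t\gamma(t)\to0$ and the class size $n$ diverges. The regime $\gamma\asymp1/t$, indefinite elasticity matrices, class imbalance and the effect of the noise covariance are left for future work.

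Our main finding, Theorem 3.1, is a formula for the probability of separation whose error vanishes as $n\to\infty$. It holds below, inside and above the critical window. For linear drifts, Theorem 3.2 characterizes exactly when the probability tends to one or to zero, and Corollary 3.4 evaluates this criterion at the scale $1/t$. Corollary 3.3 recovers the theorem of [1] with sharp constants, after a necessary correction to its second assertion.

### 1.1 Related Work

**Local Elasticity.** The phenomenon was introduced in [2], and its evolution during training was studied in [3]. The model below is that of [1]. We know of no later strengthening of its separation theorem.

**Probability of Linear Separability.** Cover [4] treated labels that carry no signal. Sharp thresholds are known when the dimension is proportional to the sample size, for logistic models [5] and for Gaussian mixtures [6, 7]. They do not describe the window in fixed dimension. Kuchelmeister [8] gives exact formulas for Gaussian generalized linear models, leaving open the case with both a signal and an intercept. Kabluchko and Zaporozhets [9] compute the probability that one Gaussian hull contains a given point. To our knowledge, the limit law below is new for $p\ge2$, even for two isotropic classes.

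**Extremes of Gaussian Samples.** The hull of a Gaussian sample approaches an ellipsoid [10], which already gives the first-order location of our threshold. Its local Poisson limit is studied in [11, 12]. Volume-weighted Gaussian simplices describe the cells of the associated tessellation [13]. Poisson limits of linear programs appear in [14] and, for smallest enclosing balls, in [15]. We borrow the scaling from this literature, and the device of summing over possible supporting points from [16]. Our contribution is to solve the resulting problem for several hulls of different shapes.

## 2 Binary Separation at Criticality

### 2.1 Setup, Notations and Assumptions

**Training Dynamics.** Fix $K\ge2$ classes and a feature dimension $p\ge1$. Class $k$ has $n_k$ samples, and $n=\min_kn_k\ge p+1$. The features solve
$$dX_i^k(t)=\psi_k(t,m_t)\,dt+\Sigma_k(t)^{1/2}\,dW_i^k(t),\qquad X_i^k(0)=\mu_k+\xi_i^k. \tag{1}$$
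The centres $\mu=(\mu_k)$, the offsets $\xi_i^k$ and the standard Wiener processes $W_i^k$ are independent. The offsets are centred and identically distributed within each class. The matrices $\Sigma_k(t)$ are deterministic, PSD and locally bounded. The drift $\psi$ is measurable and locally bounded, and it is Lipschitz in $m$ locally uniformly in $t$.

The LE-SDE is the case $\psi(t,m)=M_tm$, where $M_t$ has blocks $E_{kl}(t)H_{kl}/K$. In [1], $E_{kk}=\alpha$ and $E_{kl}=\beta$ for $k\ne l$.

**Two Versions.** The vector $m_t=(m_t^k)\in\mathbb R^{Kp}$ collects the class means. We index its two interpretations by $\iota$.

- In the *mean-field* version ($\iota=0$), $m_t'=\psi(t,m_t)$ and $m_0=\mu$. This is the general model of [1].
- In the *interacting* version ($\iota=1$), $m_t^k=n_k^{-1}\sum_iX_i^k(t)$. This is the finite system from which [1] derives its binary model.

**Separation.** Let $\mathrm{Sep}$ be the event that, at time $t$, every two classes are strictly separated by some hyperplane. Equivalently, their convex hulls are pairwise disjoint.

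**Assumptions.** Limits are taken along an arbitrary sequence of times and class sizes, with the laws of $\mu$ and $\xi_i^k$ fixed. Put $V_k=\Lambda_k+\int_0^t\Sigma_k(s)\,ds$, with $\Lambda_k$ as in (A2). We assume that there are a constant $\kappa$ and positive definite matrices $V=V(t)$ such that the following hold.

**(A1)** For all $k$, $n_k\le n^\kappa$ and $\kappa^{-1}V\preceq V_k\preceq\kappa V$.

**(A2)** Either $\xi_i^k\sim\mathcal N(0,\Lambda_k)$ for all $k$, or all $\Lambda_k=0$ and $\sqrt{\log n}\,\max_{k,i}|V^{-1/2}\xi_i^k|\to0$ in probability.

When $V=tI$ and $t\to\infty$, the second alternative holds for any law of the offsets if $n$ is bounded or grows slowly enough.

Define $r_k$ by $\mathbb P(\mathcal N(0,1)>r_k)=1/n_k$, so that $r_k\sim\sqrt{2\log n_k}$. Write $\Delta_{kl}=m_t^l-m_t^k$. The symbol $\asymp$ denotes equality up to positive constant factors.

### 2.2 Binary LE-SDE

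We begin with two classes of equal size and covariance. Let $J_1-1\sim\mathrm{Binomial}(p-1,\frac12)$ and $J_2=p+1-J_1$. Given these, take independent variables $\Gamma_a\sim\mathrm{Gamma}(J_a,1)$ and $\omega_a$, for $a=1,2$, with $\omega_a$ uniform on the probability vectors in $\mathbb R^{J_a}$. Put $\sigma^2=|\omega_1|^2+|\omega_2|^2$.

Given all these variables, let $\chi$ be chi-squared with $p-1$ degrees of freedom with probability $(J_1^{-1}+J_2^{-1})/\sigma^2$, and with $p+1$ degrees otherwise. Define
$$F_p(x)=\mathbb P\Big(\tfrac18\sigma^2\chi-\tfrac12\log(\Gamma_1\Gamma_2)\le x\Big).$$

**Theorem 2.1 (Critical Window in Binary Classification).** *Let $K=2$, $n_1=n_2=n$, $V_1=V_2=V$ and $r=r_1$. Under (A2), in both versions, as $n\to\infty$,*
$$\mathbb P(\mathrm{Sep}\mid m_t)-F_p\Big(\frac r2\big(|V^{-1/2}\Delta_{12}|-2r\big)\Big)\longrightarrow0\quad\text{in }L^1.$$

The classes therefore separate at Mahalanobis distance $2r$, within a window of width $1/r$. The dimension enters only through the profile $F_p$.

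## 3 General LE-SDE Model

### 3.1 The Separation Theorem

With unequal classes, the profile depends on how the two clouds curve where they meet.

**The Limit Law.** Let $q=p-1$ and $0<\theta<1$, and let $Q$ be a symmetric $q\times q$ matrix with $0\prec Q\prec I$. Set $(\theta_1,\theta_2)=(\theta,1-\theta)$ and $(Q_1,Q_2)=(Q,I-Q)$. For positive integers $j_1,j_2$ with $j_1+j_2=p+1$, take the following independent variables for $a=1,2$:

- $g_{a1},\dots,g_{aj_a}\sim\mathcal N(0,Q_a)$;
- $\omega_a$, uniform on the probability vectors in $\mathbb R^{j_a}$;
- $\Gamma_a\sim\mathrm{Gamma}(j_a,1)$.

Let $D(g)$ be the absolute determinant of the $q$ vectors $g_{ai}-g_{a1}$, $i\ge2$, with $D=1$ if $q=0$. Define
$$F_{\theta,Q}(x)=\sum_{j_1+j_2=p+1}\frac1{j_1!\,j_2!}\,\mathbb E\Big[D(g)^2\,\mathbf 1\Big\{\tfrac12\Big|\sum_{a,i}\sqrt{\theta_a}\,\omega_{ai}g_{ai}\Big|^2-\sum_a\theta_a\log\Gamma_a\le x\Big\}\Big]. \tag{2}$$
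By Lemma A.1, this is a continuous distribution function that depends on $Q$ only through its eigenvalues.

**The Parameters of a Pair.** Suppose $\Delta=\Delta_{kl}\ne0$, and put $s_a(w)=(w^\top V_aw)^{1/2}$. Let $\nu=\nu_{kl}$ be the unit vector attaining
$$\rho_{kl}=\max_{w\neq0}\frac{\langle w,\Delta\rangle}{r_ks_k(w)+r_ls_l(w)}.$$
It is unique by strict convexity, and is a linear discriminant of the type studied in [17]. Let the columns of $O$ be an orthonormal basis of $\Delta^\perp$. For $a\in\{k,l\}$, put
$$s_a=s_a(\nu),\qquad \tau_a=\frac{s_a}{r_a},\qquad A_a=\frac1{\tau_a}O^\top\Big(V_a-\frac{V_a\nu\nu^\top V_a}{s_a^2}\Big)O.$$
With $\tau=\tau_k+\tau_l$ and $A=A_k+A_l$, define
$$x_{kl}=\frac{\langle\nu,\Delta\rangle-r_ks_k-r_ls_l}{\tau},\qquad\theta_{kl}=\frac{\tau_k}\tau,\qquad Q_{kl}=A^{-1/2}A_kA^{-1/2}.$$
If $\Delta=0$, set $x_{kl}=-\infty$, so that the corresponding factor below is zero.

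**Theorem 3.1 (Separation Probability of the LE-SDE).** *Assume (A1) and (A2). In both versions of (1), for any drift $\psi$ as in Section 2.1, as $n\to\infty$,*
$$\mathbb P(\mathrm{Sep}\mid m_t)-\prod_{k<l}F_{\theta_{kl},Q_{kl}}(x_{kl})\longrightarrow0\quad\text{in }L^1.$$

The drift need not be linear, so the theorem also covers the softmax drift of [1, Appendix B] with a deterministic kernel. The formula is a product even though different pairs share samples. The reason is that if two classes touch a third at the same place, they already overlap each other. The proof is in Appendix B.

### 3.2 A Necessary and Sufficient Condition

Now let $\psi(t,m)=M_tm$, where $M_t$ is any locally bounded real matrix function. Let $\Phi(t,s)$ be the propagator of $m'=M_tm$. Write $C_{kl}m=m^l-m^k$ and $\bar\Sigma=\operatorname{diag}(\Sigma_k/n_k)$. Using Frobenius norms, define the signal-to-noise ratio
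$$R_{kl}=\big\|V(t)^{-1/2}C_{kl}\Phi(t,0)\big\|^2+\iota\int_0^t\big\|V(t)^{-1/2}C_{kl}\Phi(t,s)\bar\Sigma(s)^{1/2}\big\|^2ds.$$
As in [1], the initial centres are random.

**Theorem 3.2 (Separation Criterion).** *Assume (A1) and (A2), and let $\mu$ have an everywhere positive density.*

1. *For bounded or unbounded $n$, $\mathbb P(\mathrm{Sep})\to1$ if and only if $\min_{k<l}R_{kl}/\log n\to\infty$.*
2. *If $n\to\infty$, then $\mathbb P(\mathrm{Sep})\to0$ if and only if $\min_{k<l}R_{kl}/\log n\to0$.*

*Both "if" statements hold whenever $\mu$ has a density. The first does not need the lower bound on $V_k$ in (A1).*

We next specialize to the setting of [1]. The matrices $M_t$ at different times need not commute.

**Corollary 3.3 (PSD Interactions).** *Consider the mean-field LE-SDE with $n_k=n$ and bounded $\Sigma_k$. Let $\mu$ have a density, and let the offsets have any centred laws. Let $H$ be PSD with positive diagonal, and let $h_-\le h_+$ be the extreme positive eigenvalues of $\operatorname{diag}(H_{11},\dots,H_{KK})$. Let $E(t)$ be symmetric with extreme eigenvalues $\gamma_-(t)\le\gamma_+(t)$. As $t\to\infty$:*

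1. *If $\liminf t\gamma_-(t)>K/(2h_-)$ and $n$ is fixed, then $\mathbb P(\mathrm{Sep})\to1$. The same holds for growing $n$ if $\log n=t^{o(1)}$ and (A2) holds with $V=tI$.*
2. *If $\limsup t\gamma_+(t)<K/(2h_+)$, the $\Sigma_k$ are uniformly positive definite, and $n\to\infty$, then $\mathbb P(\mathrm{Sep})\to0$.*

For the two-valued matrix $E$ of [1], $\gamma_-=\gamma$. Part 1 thus replaces $t\gamma\to\infty$ by a constant threshold. Section 3.3 shows that both constants are attained when $H_{kl}=I$ and $\beta=0$.

**Remark.** Part 2 uses $\gamma_+$, and the version with $\gamma_-$ stated in [1] is false. Take $H_{kl}=\Sigma_k=I$, $\xi=0$, $\beta=-1$ and $\alpha=K-1+(1+t)^{-2}$. Then $0<\gamma=(1+t)^{-2}=o(1/t)$. However, $\Delta_{kl}'=K^{-1}(\alpha-\beta)\Delta_{kl}$, so $R_{kl}\asymp e^{2t}/t$. The classes separate whenever $\log n=o(e^{2t}/t)$.

At the critical scale $M_t=M/(1+t)$, the criterion reduces to linear algebra. Let $\mathcal W_{kl}$ be the smallest $M^\top$-invariant subspace containing the range of $C_{kl}^\top$. It carries the modes that are *observable* from $\Delta_{kl}$. Let $\lambda_{kl}$ be the largest real part of an eigenvalue of $M^\top$ on $\mathcal W_{kl}$. Let $d_{kl}+1$ be the size of the largest Jordan block of this restriction among eigenvalues with that real part.

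**Corollary 3.4 (The Critical Scale).** *In the setting of Theorem 3.2, let $M_t=M/(1+t)$ for any real matrix $M$. Let the $\Sigma_k$ be constant and positive definite, and let $n_k\asymp n$. Write $(\lambda,d)=(\lambda_{kl},d_{kl})$. As $t\to\infty$,*
$$R_{kl}\asymp\begin{cases}t^{2\lambda-1}(\log t)^{2d},&\lambda>1/2,\\(\log t)^{2d}\,\big(1+\iota\,n^{-1}\log t\big),&\lambda=1/2,\\t^{2\lambda-1}(\log t)^{2d}+\iota\,n^{-1},&\lambda<1/2.\end{cases}$$
*In particular, for fixed $n$, $\mathbb P(\mathrm{Sep})\to1$ if and only if every pair has either $\lambda_{kl}>1/2$, or $\lambda_{kl}=1/2$ and $d_{kl}+\iota\ge1$.*

The exponent $1/2$ and its logarithmic corrections parallel the familiar trichotomy for Pólya urns [18].

### 3.3 Two Specific Models

We apply these results to the two models of [1], with $\alpha=\alpha_0/(1+t)$ and $\beta=\beta_0/(1+t)$.

#### 3.3.1 Isotropic Feature Learning Model

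Here $H_{kl}=I$, so $C_{kl}M=\lambda C_{kl}$ with $\lambda=(\alpha_0-\beta_0)/K$, and $d=0$. The transition is at $\alpha_0-\beta_0=K/2$.

At this value the two versions differ. The mean-field probability never tends to one. The interacting probability tends to one exactly when $\log t/(n\log n)\to\infty$, because the drift amplifies the noise in the empirical means.

Above the transition, Theorem 3.1 locates the time of separation. Consider the mean-field version with $n_k=n$ and $\Lambda_k=\Sigma_k=I$. Let the centres be deterministic, with minimal distance $\delta>0$ attained by $N$ pairs. Then $|V^{-1/2}\Delta_{kl}|=|\mu_l-\mu_k|(1+t)^{\lambda-1/2}$. Writing $r=r_1$, for fixed $y$ and $n\to\infty$ we obtain
$$\mathbb P(\mathrm{Sep})\to F_p\big((\lambda-\tfrac12)y\big)^N\qquad\text{at}\qquad1+t=\Big(\frac{2r}\delta\Big)^{2/(2\lambda-1)}\Big(1+\frac y{r^2}\Big).$$

#### 3.3.2 Logits-as-Features Model

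Here $p=K$ and $H_{kl}=\hat e_l\hat e_l^\top$, where $\hat e_l$ is the unit vector along $e_l-\mathbf 1/K$. This $H$ is not symmetric. Suppose $K\ge3$ and $\alpha_0\ne\beta_0$, and put
$$\lambda_*=\frac1K\max\Big\{\alpha_0-\beta_0,\ \alpha_0+\frac{\beta_0}{K-1}\Big\}.$$
Appendix C shows that $(\lambda_{kl},d_{kl})=(\lambda_*,0)$ if $\lambda_*>0$, and that $\lambda_{kl}\le0$ otherwise. The transition is therefore at $\lambda_*=1/2$. For example, $\alpha_0=K$ and $\beta_0=2K$ give separation although $\alpha<\beta$. In this model, local elasticity is not necessary for pairwise separation.

## 4 Discussion and Future Works

We have determined the probability of separation across the transition, and characterized the transition for every linear drift. Three questions remain.

**(i) Growing Dimension.** We keep $p$ fixed. It would be useful to connect $F_p$ with the proportional regime of [6].

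**(ii) Degenerate Noise.** The limit law uses independent noises with comparable covariances. A nearly flat class may lead to a different law.

**(iii) Discrete Training.** Our results concern the SDE. With a fixed step size, the random choice of training example adds a multiplicative noise that we have not analysed.

## A Derivation of the Limit Law

### A.1 Basic Properties

**Lemma A.1.** *$F_{\theta,Q}$ is a distribution function, jointly continuous in $(\theta,Q,x)$, and it depends on $Q$ only through its eigenvalues. Moreover, $F_{1/2,I/2}=F_p$.*

*Proof.* The expression (2) is invariant under a common rotation of the $g_{ai}$, so we may take $Q$ diagonal.

Apply an orthogonal transformation to the index $i$ within each class. It replaces $(g_{ai})_i$ by $\sqrt{j_a}\,\bar g_a$ and an independent matrix $G_a$ with $j_a-1$ independent $\mathcal N(0,Q_a)$ columns. The vectors $e_i-e_1$, $2\le i\le j_a$, have Gram matrix $I+\mathbf 1\mathbf 1^\top$, whose determinant is $j_a$. Hence
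$$D(g)^2=j_1j_2(\det G)^2,\qquad G=(G_1,G_2).$$
The entries of $G$ are independent and centred, so the cross terms in $\mathbb E(\det G)^2$ vanish. This gives
$$\frac{\mathbb ED(g)^2}{j_1!\,j_2!}=\sum_{S\subseteq\{1,\dots,q\},\ |S|=j_1-1}\ \prod_{i\in S}Q_{ii}\prod_{i\notin S}(1-Q_{ii}). \tag{3}$$
These masses sum to one. The variable inside the indicator in (2) has no atoms, because of the Gamma variables. Joint continuity follows by writing $g_{ai}=Q_a^{1/2}\tilde g_{ai}$, with standard Gaussian $\tilde g_{ai}$, and using dominated convergence.

Now let $\theta=1/2$ and $Q=I/2$. The masses (3) are binomial. The quadratic term in (2) is $|U|^2/8$, where $U=\sum\omega_{ai}\tilde g_{ai}$. The case $q=0$ is immediate, so assume $q\ge1$.

Fix $j$ and $\omega$, and put $\sigma_0^2=j_1^{-1}+j_2^{-1}$. Apply the transformation above to $\tilde g$, so that $G$ is a standard Gaussian matrix. Then $U=\sigma_0Z+Gz$, where $Z$ is an independent standard Gaussian vector and $|z|^2=\sigma^2-\sigma_0^2$. By right rotation invariance we may take $Gz=|z|\zeta$, where $\zeta$ is the first column of $G$.

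The conditional mean of $(\det G)^2$ given $\zeta$ is proportional to $|\zeta|^2$. The normalized weight is therefore $|\zeta|^2/q$. Before weighting, $U\sim\mathcal N(0,\sigma^2I)$, and Gaussian conditioning gives
$$\frac{\mathbb E[|\zeta|^2\mid U]}q=\frac{\sigma_0^2}{\sigma^2}+\Big(1-\frac{\sigma_0^2}{\sigma^2}\Big)\frac{|U|^2}{q\sigma^2}.$$
Size-biasing a $\chi^2_q$ variable gives a $\chi^2_{q+2}$ variable. So after weighting, $|U|^2/\sigma^2$ has the law of $\chi$ in Section 2.2. ∎

### A.2 A Measure on Supporting Configurations

Consider points $(y_{ai},\eta_{ai})\in\mathbb R\times\mathbb R^q$, for $a=1,2$ and $1\le i\le j_a$, where $j_1+j_2=p+1$. Call them a *basis* if $D(\eta)>0$ and $0$ lies in the interior of
$$T(\eta)=\operatorname{conv}\{\eta_{1i}\}+\operatorname{conv}\{\eta_{2i}\}.$$
For a basis, the equations $y_{ai}+\langle v,\eta_{ai}\rangle=b_a$ have a unique solution $(b_1,b_2,v)$. Indeed, the linear map $(b_1,b_2,v)\mapsto y$ has absolute determinant $D(\eta)$. Call $b_1+b_2$ the *value* of the basis.

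Write $\varphi_C$ for the $\mathcal N(0,C)$ density, and put
$$f_a(y,\eta)=\theta_a^{-1}e^{-y/\theta_a}\varphi_{\theta_aQ_a}(\eta),\qquad u_a(b,v)=\exp\Big\{\frac{v^\top Q_av/2-b}{\theta_a}\Big\}.$$
Let $\mathsf M$ be the measure on bases that has, for each $(j_1,j_2)$, the Lebesgue density
$$\frac1{j_1!\,j_2!}\,e^{-u_1(b_1,v)-u_2(b_2,v)}\prod_{a,i}f_a(y_{ai},\eta_{ai}).$$

**Lemma A.2.** *$\mathsf M$ is a probability measure, and under it the value has distribution function $F_{\theta,Q}$.*

*Proof.* Change variables from $y$ to $(b_1,b_2,v)$, which contributes the Jacobian $D(\eta)$. Completing the square gives
$$f_a(b_a-\langle v,\eta\rangle,\eta)=\theta_a^{-1}u_a\,\varphi_{\theta_aQ_a}(\eta-Q_av).$$
Substitute $\eta_{ai}=Q_av+\sqrt{\theta_a}\,g_{ai}$. Then
$$D(\eta)^2=D(g)^2\prod_a\theta_a^{j_a-1}.$$
Since $Q_1+Q_2=I$, the condition on $T(\eta)$ says that $-v=\sum_{a,i}\sqrt{\theta_a}\,\omega_{ai}g_{ai}$ for strictly positive probability vectors $\omega_1,\omega_2$.

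Passing from $v$ to $(\omega_{ai})_{i\ge2}$ contributes a second factor $D(\eta)$. The simplex of class $a$ has volume $1/(j_a-1)!$ in these coordinates. Finally, replace $b_a$ by $u_a$, using $|db_a|=\theta_a\,du_a/u_a$. All powers of $\theta_a$ cancel, and the measure becomes
$$\frac{D(g)^2}{j_1!\,j_2!}\ \prod_a\frac{u_a^{j_a-1}e^{-u_a}}{(j_a-1)!}\,du_a$$
times the laws of $g$ and $\omega$. The value equals $|v|^2/2-\sum_a\theta_a\log u_a$. This is (2), and the total mass is one by Lemma A.1. ∎

## B Proofs of Theorems 2.1 and 3.1

Separation, $x_{kl}$, $\theta_{kl}$ and the spectrum of $Q_{kl}$ are invariant under invertible linear changes of coordinates. We may therefore multiply the features at time $t$ by $V^{-1/2}$ and assume $V=I$. Put $r=\sqrt{\log n}$, so that $r_k\asymp r$ as $n\to\infty$. The letters $c,C$ denote positive constants.

### B.1 Reduction to Gaussian Clouds

**Lemma B.1.** *On an enlarged probability space,*
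$$X_i^k(t)=m_t^k+Y_i^k-\iota\bar Y^k+\epsilon_i^k,$$
*where the $Y_i^k\sim\mathcal N(0,V_k)$ are independent of each other and of $m_t$, and $r\max|\epsilon_i^k|\to0$ in probability.*

*If $n\to\infty$, then with probability tending to one, both $P_k=\operatorname{conv}\{Y_i^k\}$ and $\tilde P_k=\operatorname{conv}\{X_i^k(t)-m_t^k\}$ lie between the centred balls of radii $cr$ and $Cr$.*

*Proof.* Let $\hat Y_i^k=\int_0^t\Sigma_k^{1/2}dW_i^k$, and add $\xi_i^k$ to it in the Gaussian case of (A2). If $\iota=0$, take $Y=\hat Y$.

If $\iota=1$, then $m_t$ is a function of $\mu$, the averaged offsets and the averaged Wiener processes. It is therefore independent of the Gaussian residuals obtained by subtracting from $\hat Y_i^k$ its class average. Define $Y_i^k$ by adding to these residuals one fresh $\mathcal N(0,V_k/n_k)$ vector per class.

In the Gaussian case $\epsilon=0$. Otherwise $\epsilon_i^k=\xi_i^k-\iota\bar\xi^k$, which is controlled by (A2).

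The outer bound follows from Gaussian tails and $n_k\le n^\kappa$. For the inner bound, consider the $2p$ unit balls centred at $\pm r\kappa^{-1/2}e_i$. Each has $\mathcal N(0,V_k)$-measure at least $n^{-1/2-o(1)}$, so with probability tending to one each contains a sample. The support function of $P_k$ is then at least $r/\sqrt{\kappa p}-1$ on the unit sphere. Finally, $\tilde P_k$ is within Hausdorff distance $o_{\mathbb P}(1/r)$ of $P_k$. ∎

We record some bounds for a pair with $\Delta\ne0$. Comparing $\nu$ with the direction of $\Delta$ gives $\langle\nu,\Delta\rangle\ge c|\Delta|$. Hence, for $w\perp\Delta$,
$$w^\top V_aw-\frac{(w^\top V_a\nu)^2}{s_a^2}=\min_{z\in\mathbb R}s_a(w-z\nu)^2\asymp|w|^2.$$
So $\tau_a\asymp1/r$, and $\tau A_a$ has eigenvalues of order one. The parameters $(\theta_{kl},Q_{kl})$ therefore stay in a compact subset of their domain. The first-order condition for $\nu$ and the definition of $x_{kl}$ give
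$$\Delta=\rho_{kl}\sum_{a\in\{k,l\}}\frac{r_aV_a\nu}{s_a},\qquad x_{kl}=(\rho_{kl}-1)\frac{r_ks_k+r_ls_l}\tau, \tag{4}$$
where the last fraction is of order $r^2$.

**Proposition B.2.** *For deterministic $m$, the probability that the sets $m^k+P_k$ are pairwise disjoint equals $\prod_{k<l}F_{\theta_{kl},Q_{kl}}(x_{kl})+o(1)$ as $n\to\infty$, uniformly in $m$.*

*Proof of Theorem 3.1, given Proposition B.2.* Compare support functions using Lemma B.1. There is a deterministic $\varepsilon=o(r^{-2})$ such that, with probability tending to one,
$$(1-\varepsilon)P_k\subseteq\tilde P_k\subseteq(1+\varepsilon)P_k\quad\text{for all }k.$$
On this event, $\mathrm{Sep}$ lies between the separation events of Proposition B.2 for the centres $m_t/(1+\varepsilon)$ and $m_t/(1-\varepsilon)$.

Rescaling the centres leaves $\theta_{kl}$ and $Q_{kl}$ unchanged. By (4), it changes $x_{kl}$ to $(1+o(1))x_{kl}+o(1)$. By Lemma A.1 and compactness, the distribution functions involved are tight and equicontinuous. The product thus changes by $o(1)$, uniformly in $m_t$. Conditioning on $m_t$, which is independent of $Y$, completes the proof. ∎

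*Proof of Theorem 2.1.* With $V_1=V_2=I$ and $n_1=n_2$, we have $\nu=\Delta/|\Delta|$, $\theta=1/2$, $Q=I/2$ and $x_{12}=r_1(|\Delta|-2r_1)/2$. Apply Theorem 3.1 and Lemma A.1. ∎

### B.2 Proof of Proposition B.2

It suffices to show that every sequence of parameters has a subsequence along which the claim holds. If some $\Delta_{kl}=0$ along a subsequence, both sides tend to zero by Lemma B.1. Otherwise, we may assume that $V_k$, $r_k/r$, $\nu_{kl}$, $\theta_{kl}$ and $Q_{kl}$ converge, and that each $x_{kl}$ converges in $[-\infty,\infty]$.

**Step 1: a linear program for each pair.** Fix $e=\{k,l\}$ with $k<l$. Use $k,l$ in place of the indices $1,2$ of Appendix A, so that $\theta_a=\tau_a/\tau$ and $Q_a=A^{-1/2}A_aA^{-1/2}$. Let
$$h(w)=\max_i\langle w,Y_i^k\rangle+\max_i\langle w,-Y_i^l\rangle.$$
The pair is separable exactly when $h(w)<\langle w,\Delta\rangle$ for some $w$. With probability tending to one, $h\ge0$ by Lemma B.1. Any such $w$ can then be rescaled to lie in $\nu+\Delta^\perp$.

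Put $L=(\tau A)^{-1/2}O^\top$, whose singular values are of order one. The affine space $\nu+\Delta^\perp$ consists of the vectors $\nu+\tau L^\top v$ with $v\in\mathbb R^q$. Put $\pi_a=LV_a\nu/s_a$, which is bounded. For $Y=Y_i^k$ (with $a=k$) or $Y=-Y_i^l$ (with $a=l$), define
$$z=\frac{\langle\nu,Y\rangle}{s_a},\qquad y=\theta_ar_a(z-r_a),\qquad\eta=LY-r_a\pi_a.$$
The map $Y\mapsto(y,\eta)$ is an affine bijection, and
$$\langle\nu+\tau L^\top v,Y\rangle=r_as_a+\tau r_a\langle v,\pi_a\rangle+\tau\big(y+\langle v,\eta\rangle\big).$$
By (4), $r_k\pi_k+r_l\pi_l=L\Delta/\rho_{kl}=0$. So, outside an event of vanishing probability, the pair is separable exactly when $S_e<x_{kl}$, where
$$S_e=\inf_{v\in\mathbb R^q}\ \sum_{a\in e}\max_i\big(y_{ai}+\langle v,\eta_{ai}\rangle\big).$$

Call a basis formed from sample points *optimal* if every other point of each class $a\in e$ satisfies $y+\langle v,\eta\rangle<b_a$. In that case the objective equals $b_k+b_l$ at $v$. At any $v'\ne v$, it is at least
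$$b_k+b_l+\max_{w\in T(\eta)}\langle v'-v,w\rangle>b_k+b_l.$$
Thus $S_e$ is the value of the basis, $v$ is the unique minimizer, and the basis consists of the points attaining the two maxima at $v$. In particular, at most one set of points forms an optimal basis.

**Step 2: three pointwise limits.** Gaussian regression gives $\eta=(z-r_a)\pi_a+\zeta$, where $z\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,\theta_aQ_a)$ are independent. Below, $f_a$ and $u_a$ use the limiting parameters.

*(a) The density of $(y,\eta)$, multiplied by $n_a$, converges pointwise to $f_a$.* This follows from the regression formula and from $n_ae^{-r_a^2/2}/(\sqrt{2\pi}\,r_a)\to1$.

*(b) For fixed $(b,v)$, $n_a\mathbb P(y+\langle v,\eta\rangle\ge b)\to u_a(b,v)$.* Put $\theta'=\theta_a+\langle v,\pi_a\rangle/r_a$. Then $y+\langle v,\eta\rangle=\theta'r_a(z-r_a)+\langle v,\zeta\rangle$ is Gaussian. The standardized level is
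$$\frac{\theta'r_a^2+b}{(\theta'^2r_a^2+\theta_av^\top Q_av)^{1/2}}=r_a+\frac{b-v^\top Q_av/2+o(1)}{\theta_ar_a}.$$
Now use $n_a\mathbb P(\mathcal N(0,1)>r_a+x/r_a)\to e^{-x}$, which holds locally uniformly in $x$.

*(c) Suppose that $\nu_{aa'}$ and $\nu_{aa''}$ have different limits. Let a point of class $a$ have fixed coordinates for the pair $\{a,a'\}$. Then its coordinates $(y'',\eta'')$ for $\{a,a''\}$ satisfy $y''+\langle v,\eta''\rangle\to-\infty$ for every fixed $v$.*

To see this, note that $Y\mapsto(\langle\nu,Y\rangle,LY)$ has a bounded inverse. The point therefore equals $r_aV_a\nu_{aa'}/s_a(\nu_{aa'})+O(1)$. Strict Cauchy–Schwarz shows that its $z$-coordinate for the second pair is at most $(1-c)r_a$. Hence $y''\le-c'r^2$ for some $c'>0$, while $\eta''=O(r)$.

**Step 3: joint convergence.** Call a family $\mathcal C$ of pairs *admissible* if $\nu_{aa'}$ and $\nu_{aa''}$ have different limits whenever $\{a,a'\}$ and $\{a,a''\}$ are distinct members of $\mathcal C$. Fix such a family and open half-lines $U_e$, $e\in\mathcal C$.

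Choose disjoint sets of sample indices, one for each $e\in\mathcal C$, with $j_{e,a}$ indices from class $a\in e$. Consider the event that, for every $e$, the chosen points form an optimal basis with value in $U_e$. By Step 1, different choices give disjoint events, and each implies $S_e\in U_e$ for all $e$. For fixed sizes, the number of choices is
$$(1+o(1))\prod_{e\in\mathcal C}\prod_{a\in e}\frac{n_a^{j_{e,a}}}{j_{e,a}!}.$$

Write the probability of such an event as an integral over the chosen points, each in the coordinates of its own pair. The domain consists of bases with values in $U_e$ and does not depend on $n$. The integrand has three factors.

- The first is the density of the chosen points. After multiplication by the powers of $n_a$, it converges by (a).
- The second is the indicator that the points chosen for one pair satisfy the strict inequalities of the other pairs. It is eventually one by (c).
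- The third is the probability that all remaining points satisfy their strict inequalities. By a union bound for each point and by (b), its lower limit is at least $\exp\{-\sum_e\sum_{a\in e}u_{e,a}\}$, where $u_{e,a}$ is $u_a(b_a,v)$ for the basis of $e$.

Apply Fatou's lemma and sum over the sizes. With $\mathsf M_e$ the measure of Appendix A.2 for the limiting parameters of $e$, we obtain
$$\liminf\mathbb P(S_e\in U_e\text{ for all }e\in\mathcal C)\ge\prod_{e\in\mathcal C}\mathsf M_e(\text{value}\in U_e). \tag{5}$$

Fix real numbers $a_e$, and let each $U_e$ be either $(-\infty,a_e)$ or $(a_e,\infty)$. The resulting $2^{|\mathcal C|}$ events are disjoint. By Lemmas A.1 and A.2, their lower bounds in (5) sum to one. Each probability must therefore converge to its lower bound. Hence $(S_e)_{e\in\mathcal C}$ converges in law to independent variables with the distributions (2).

**Step 4: conclusion.** A single pair is admissible, so every $S_e$ is tight. If some $x_{kl}\to-\infty$, both sides of the proposition tend to zero. Assume that this does not happen.

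A pair with $x_{kl}\to+\infty$ is separable with probability tending to one, and its factor tends to one. Let $\mathcal C$ consist of the remaining pairs. By Step 3, it suffices to prove that $\mathcal C$ is admissible.

Suppose that $\{k,l\},\{k,l'\}\in\mathcal C$ are distinct, and that $\nu_{kl}$ and $\nu_{kl'}$ have the same limit $\nu$. By (4), $\rho_{kl}\to1$ and $\rho_{kl'}\to1$. Subtracting the two first-order conditions gives
$$m^l-m^{l'}=\frac{r_lV_l\nu}{s_l(\nu)}-\frac{r_{l'}V_{l'}\nu}{s_{l'}(\nu)}+o(r).$$
For a unit vector $w$, Cauchy–Schwarz gives
$$\frac{\langle w,V_l\nu\rangle}{s_l(\nu)}\le s_l(w),\qquad-\frac{\langle w,V_{l'}\nu\rangle}{s_{l'}(\nu)}\le s_{l'}(w).$$
Equality requires $w=\nu$ in the first and $w=-\nu$ in the second, so it never holds in both. Compactness of the sphere yields $\limsup\rho_{l'l}<1$. By (4), $x_{l'l}\to-\infty$, contrary to our assumption. ∎

## C Proofs for Linear Drifts

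### C.1 Proof of Theorem 3.2

Pass to a subsequence along which either $n\to\infty$ or all $n_k$ are constant. Variation of constants gives
$$m_t=\Phi(t,0)\mu'+\iota\int_0^t\Phi(t,s)\bar\Sigma(s)^{1/2}\,dB_s,\qquad\mu'=\mu+\iota\bar\xi,$$
where $B$ is a standard Wiener process independent of $\mu'$. Either $\mu'$ has a fixed law, or it converges to $\mu$ by the law of large numbers. In both cases its limiting law has a density, which is positive if that of $\mu$ is.

Since $\Phi$ is invertible, $R_{kl}>0$. Put $Z_{kl}=V^{-1/2}\Delta_{kl}/\sqrt{R_{kl}}$. Then $Z_{kl}=L_{kl}\mu'+G_{kl}$, where the $G_{kl}$ are jointly centred Gaussian and independent of $\mu'$, and
$$\|L_{kl}\|^2+\mathbb E|G_{kl}|^2=1.$$
Along a further subsequence, the matrices $L_{kl}$ and the covariance of $G$ converge. So $Z$ converges in law to a vector $Z^\infty$ with two properties.

- Each block $Z_{kl}^\infty$ is almost surely nonzero.
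- If the density of $\mu$ is positive, the support of $Z^\infty$ is a linear subspace. This subspace contains a vector with all blocks nonzero.

From now on, measure distances after multiplying by $V^{-1/2}$.

*Part 1, "if".* Each class has radius $O_{\mathbb P}(\sqrt{\log n})$ about its mean. This uses only (A2), $V_k\preceq\kappa V$ and $n_k\le n^\kappa$. By the first property, $|\Delta_{kl}|/\sqrt{\log n}\to\infty$ in probability for every pair. The hulls are therefore disjoint with probability tending to one.

*Part 2, "if".* Along a further subsequence, one fixed pair has $R_{kl}=o(\log n)$. Then $|\Delta_{kl}|=o_{\mathbb P}(\sqrt{\log n})$, and the inner balls of Lemma B.1 overlap with probability tending to one.

*Part 2, "only if".* Suppose that all $R_{kl}\ge\varepsilon\log n$ along a subsequence. Let $C$ be the outer constant of Lemma B.1. By the second property, with probability bounded away from zero, $|Z_{kl}|>3C/\sqrt\varepsilon$ for all pairs. The outer balls of Lemma B.1 are then disjoint, so $\mathbb P(\mathrm{Sep})\not\to0$.

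*Part 1, "only if".* Suppose that $R_{kl}=O(\log n)$ for some pair along a subsequence. The support of $Z^\infty$ contains zero. So for each $\varepsilon>0$, the event $|\Delta_{kl}|\le\varepsilon\sqrt{\log n}$ has probability bounded away from zero. If $n\to\infty$, take $\varepsilon$ small and use the inner balls of Lemma B.1.

If the $n_k$ are constant, fix a simplex with centroid zero that contains the centred ball of radius $4$. Consider the event that, in each class, $p+1$ of the $Y_i^k$ lie within $1/2$ of its respective vertices and the others lie within $1/2$ of zero. By (A1) its probability is bounded away from zero, and it is independent of $m_t$. On this event, apart from a set of vanishing probability, each class hull contains the ball of radius $2$ about its mean. Since $|\Delta_{kl}|\le1$ with probability bounded away from zero, $\mathbb P(\mathrm{Sep})\not\to1$. ∎

### C.2 Proof of Corollary 3.3

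Let $H_0=\operatorname{diag}(H_{11},\dots,H_{KK})$. Entrywise products of PSD matrices are PSD. Apply this to the products of $H$ with $(E-\gamma_-I)\otimes\mathbf 1\mathbf 1^\top$ and with $(\gamma_+I-E)\otimes\mathbf 1\mathbf 1^\top$. We obtain
$$\gamma_-H_0\preceq KM_t\preceq\gamma_+H_0.$$
Since $H$ is PSD, the range of $H_{kl}$ lies in that of $H_{kk}$. Hence the range $\mathcal R$ of $H_0$ is invariant under $\Phi$. Take $V=tI$.

For part 1, let $0\ne w\in\mathcal R$. For large $t$,
$$\frac d{dt}\log|\Phi(t,0)w|\ge\frac{\gamma_-(t)h_-}K\ge\frac{1/2+\varepsilon}t$$
for some $\varepsilon>0$. The least singular value of $\Phi(t,0)$ on $\mathcal R$ is therefore at least $ct^{1/2+\varepsilon}$. As $H_{ll}\ne0$, the space $\mathcal R$ contains a unit vector supported on block $l$. Applying $C_{kl}\Phi(t,0)$ to its preimage gives $\|C_{kl}\Phi(t,0)\|\ge ct^{1/2+\varepsilon}$. So $R_{kl}\ge c^2t^{2\varepsilon}$, and Theorem 3.2 applies.

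For part 2, the upper bound on $M_t$ gives $\|\Phi(t,0)\|=O(t^{1/2-\varepsilon})$ for some $\varepsilon>0$. Thus $R_{kl}\to0$. Keep only $n'\le n$ samples per class, with $n'\to\infty$ so slowly that (A2) holds. In the mean-field version this does not change the remaining samples. By Theorem 3.2 they are inseparable with probability tending to one, and hence so is the full sample. ∎

### C.3 Proof of Corollary 3.4

Let $\mathsf N$ be the restriction of $M^\top$ to $\mathcal W_{kl}$. This space is spanned by finitely many vectors $\mathsf N^iC_{kl}^\top w$, and $\mathsf N$ commutes with $e^{u\mathsf N}$. Therefore, for $u\ge0$,
$$\|C_{kl}e^{uM}\|=\|e^{u\mathsf N}C_{kl}^\top\|\asymp\|e^{u\mathsf N}\|\asymp(1+u)^de^{\lambda u}, \tag{6}$$
where the last estimate follows from the Jordan form.

We have $\Phi(t,s)=e^{uM}$ with $u=\log\frac{1+t}{1+s}$. By (A1), $V\asymp(1+t)I$. Writing $\ell=\log(1+t)$ and changing variables from $s$ to $u$, we get
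$$R_{kl}\asymp(1+\ell)^{2d}e^{(2\lambda-1)\ell}+\frac\iota n\int_0^\ell(1+u)^{2d}e^{(2\lambda-1)u}\,du.$$
Evaluating the integral gives the three cases. The last assertion follows from Theorem 3.2. ∎

### C.4 The Logits-as-Features Model

Along the flow $\dot m=Mm$, put $z_k=\langle\hat e_k,m^k\rangle$. Since $\langle\hat e_k,\hat e_l\rangle=-1/(K-1)$ for $k\ne l$,
$$K\dot z_k=\alpha_0z_k-\frac{\beta_0}{K-1}\sum_{l\ne k}z_l,\qquad K\frac d{du}(m^l-m^k)=(\alpha_0-\beta_0)(z_l\hat e_l-z_k\hat e_k).$$
The first system is symmetric. Its eigenvalues are $(\alpha_0-\beta_0)/K$ on $\mathbf 1$ and $(\alpha_0+\beta_0/(K-1))/K$ on $\mathbf 1^\perp$, and its initial value is arbitrary.

Each of these two subspaces contains a vector with $z_l\ne0$. For $K\ge3$, the vectors $\hat e_k$ and $\hat e_l$ are linearly independent, so both modes contribute to $m^l-m^k$ when $\alpha_0\ne\beta_0$. Integrating shows that $\|C_{kl}e^{uM}\|\asymp e^{\lambda_*u}$ if $\lambda_*>0$, and that it is $O(1+u)$ otherwise. Comparison with (6) proves the claim in Section 3.3.2. ∎
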